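# TOPOLOGICAL CHARACTERIZATION OF COMPACT DEGENERACY SETS FOR STRICTLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to a homeomorphism of $\mathbf R^n$, the compact sets of the form $\{\operatorname{rank}D^2f\le m\}$, where $f$ is a strictly convex $C^r$ function on $\mathbf R^n$, $0\le m<n$ and $2\le r\le\infty$. A nonempty compact set of embedding dimension $d$ occurs if and only if $(r-1)(d-m)<n-m$. For $r=\infty$ the condition is $d\le m$. Thus the Morse–Sard theorem is the only obstruction.

In particular, for $n\ge2$ and $r\ge 2$, the Hessian of a strictly convex $C^r$ function can vanish on an arc exactly when $r<n+1$. As an application, we obtain the corresponding thresholds for closed strictly convex hypersurfaces.

*Keywords and phrases.* Strict convexity, degenerate Hessian, Morse–Sard theorem, embedding dimension.

## 1. Introduction and preliminaries.

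Convexity of a smooth function is a pointwise condition on its Hessian. Strict convexity also restricts the set where the Hessian degenerates, as the classical criterion shows.

**Theorem 1.1** (see [13, Theorem 1.1]). *A twice differentiable function $f:\mathbf R^n\to\mathbf R$ is strictly convex if and only if $D^2f\ge0$ everywhere and, on every line with direction $h$, the points where $\langle D^2f\,h,h\rangle>0$ are dense.*

Pastor [13] extended this criterion to locally Lipschitz functions on Banach spaces and examined how far its two conditions can be changed. For $n=1$, the criterion tells us exactly which closed sets can be zero sets of $f''$. For $n\ge2$, it does not even tell us whether the Hessian can vanish on a curve.

The aim of this paper is to find all topological types of compact degeneracy sets, for every rank and every smoothness $r\ge2$. Put
$$Z_m(f)=\{x\in\mathbf R^n:\operatorname{rank}D^2f(x)\le m\}.$$
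Two subsets of $\mathbf R^n$ are *equivalent* if a homeomorphism of $\mathbf R^n$ maps one onto the other. For a nonempty compact set $K$, let $\operatorname{dem}K$ be the least integer $d\ge0$ such that $K$ is equivalent to a set of zero Hausdorff measure $\mathcal H^{d+1}$. By Väisälä [17], this is the *embedding dimension* of Štan'ko [2, 16]. It equals the topological dimension for polyhedra and for planar compact sets. Moreover, $\operatorname{dem}K<n$ if and only if $K$ is nowhere dense [12].

For noninteger $r$, the class $C^r$ consists of the $C^{\lfloor r\rfloor}$ functions whose derivatives of order $\lfloor r\rfloor$ are locally Hölder with exponent $r-\lfloor r\rfloor$. *Smooth* means $C^\infty$.

**Theorem 1.2.** *Let $0\le m<n$, $2\le r\le\infty$, and let $K\subset\mathbf R^n$ be nonempty and compact. Then the following conditions are equivalent.*

(i) *$K$ is equivalent to $Z_m(f)$ for some strictly convex $f\in C^r(\mathbf R^n)$.*

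(ii) *$(r-1)(\operatorname{dem}K-m)<n-m$ if $r<\infty$, and $\operatorname{dem}K\le m$ if $r=\infty$.*

*When they hold, $f$ can be chosen so that $D^2f$ has rank exactly $m$ on $Z_m(f)$, while outside this set $f$ is smooth and $D^2f$ is positive definite.*

The implication (i) ⇒ (ii) is a short consequence of the Morse–Sard theorem. A similar use of that theorem appears in Sacksteder's work on nonnegatively curved hypersurfaces [15]. Our contribution is the converse.

The examples of Whitney [18] and Federer [3, 3.4.4] show that the Morse–Sard theorem is sharp for general mappings, but they are not gradients of convex functions. Bonk and Heinonen [1] and Kaufman, Tyson and Wu [6] constructed continuously differentiable quasiregular mappings whose derivatives vanish on fractal sets of codimension two, again with no convexity constraint. In the convex setting, Kovalev and Maldonado [7] obtained gradients whose Jacobians are singular on a prescribed set of Hausdorff dimension less than one; see also [8]. Liu [9] constructed a smooth convex hypersurface whose curvature degenerates exactly on a Cantor set of dimension $1/2$. We know of no published example of a strictly convex $C^2$ function whose Hessian vanishes on an arc.

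We work mainly with a conjugate function, whose Hessian must be made large instead of small. Lower bounds of this kind survive addition. In Section 2, we squeeze $K$ into a family of smooth graphs which come together to infinite order on $K$. In Section 3, we create a Hessian of the largest possible order along one zigzag graph. In Section 4, we repeat this at all scales and integrate over the family of graphs. Section 5 contains examples and consequences. The oscillating perturbations are in the spirit of Nash [11], and integration of convex potentials is also used in [7, 8].

Throughout, inequalities between symmetric matrices are inequalities of quadratic forms, and $1_A$ is the indicator of $A$. We use without comment that a continuous bijection of $\mathbf R^n$ is a homeomorphism. We also need three known results.

**Proposition 1.1** [10]. *Let $G$ be a $C^s$ mapping, $1\le s<\infty$, from an open subset of $\mathbf R^n$ into $\mathbf R^n$, and let $0\le m<n$. Then*
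$$\mathcal H^{m+(n-m)/s}\big(G(\{\operatorname{rank}DG\le m\})\big)=0.$$

**Proposition 1.2** [14, Section 26]. *Let $g\in C^1(\mathbf R^n)$ be strictly convex with $g(p)/|p|\to\infty$ as $|p|\to\infty$. Then $\nabla g$ is a homeomorphism of $\mathbf R^n$. The conjugate $g^*(x)=\max_p(\langle x,p\rangle-g(p))$ is strictly convex and $C^1$, and $\nabla g^*=(\nabla g)^{-1}$.*

**Proposition 1.3** [4, Appendix A]. *Let $0<r<l$, with $l$ an integer. Smooth functions $v$ supported in a fixed ball satisfy*
$$\|v\|_{C^r}\le C\|v\|_\infty^{1-r/l}\|D^lv\|_\infty^{r/l}.$$

Finally, we recall the regularized maximum
$$\max\nolimits_\eta(f_1,f_2)=\tfrac12\big(f_1+f_2+\vartheta(f_1-f_2)\big).$$
Here $\vartheta$ is smooth and convex, $\vartheta(\tau)=|\tau|$ for $|\tau|\ge\eta$, and $|\vartheta'|<1$ on $(-\eta,\eta)$. This function equals $\max(f_1,f_2)$ where $|f_1-f_2|\ge\eta$. Its Hessian is at least the convex combination of $D^2f_1$ and $D^2f_2$ with weights $(1\pm\vartheta'(f_1-f_2))/2$.

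## 2. Choice of coordinates.

We first replace the rank condition by a condition on a family of convex functions. Write points of $\mathbf R^n$ as $(x,q)\in\mathbf R^{n-m}\times\mathbf R^m$. A function $w\in C^r(\mathbf R^n)$, $r\geq 2$, is a *$C^r$ model* for a compact set $E$ if

- $w(\cdot,q)$ is strictly convex for every $q$, and $D_q^2w$ is bounded;
- $D_x^2w=0$ on $E$;
- outside $E$, $w$ is smooth and $D_x^2w$ is positive definite.

**Lemma 2.1.** *If $E$ has a $C^r$ model, then $E$ is equivalent to $Z_m(f)$ for a strictly convex $f\in C^r(\mathbf R^n)$ with the additional properties stated in Theorem 1.2.*

*Proof.* For $m=0$, take $f=w$. Otherwise, choose $\Lambda$ with $A:=\Lambda I-D_q^2w\ge I$, and put
$$f(x,x')=\max_q\big(\langle x',q\rangle-\tfrac\Lambda2|q|^2+w(x,q)\big).$$
The mapping $\Phi(x,q)=(x,\Lambda q-\nabla_qw(x,q))$ is a $C^{r-1}$ diffeomorphism of $\mathbf R^n$. At the point $\Phi(x,q)$, the maximum is attained at $q$. Hence
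$$\nabla f(\Phi(x,q))=(\nabla_xw(x,q),q).$$
Thus $f$ is $C^r$, it is smooth outside $\Phi(E)$, and $\nabla f$ is injective. Differentiating again, we find that the quadratic form of $D^2f(\Phi(x,q))$ is
$$(\xi,\xi')\longmapsto\langle D_x^2w\,\xi,\xi\rangle+\big|A^{-1/2}\big(\xi'+D_x\nabla_qw\,\xi\big)\big|^2 .$$
It is nonnegative and has rank $m+\operatorname{rank}D_x^2w$. A convex $C^1$ function with injective gradient is strictly convex. □

For the next two lemmas, let $0\le d<n$ and $c=n-d$. Write points as $(a,b)\in\mathbf R^c\times\mathbf R^d$, and put $\pi_i(a,b)=(a_i,b)$. A compact set $K$ is in *good position* if no $\pi_i(K)$ contains a set $J\times\{b\}$ with $J$ a nondegenerate interval.

**Lemma 2.2.** *If $\operatorname{dem}K\le d$, then $K$ is equivalent to a set in good position.*

*Proof.* We may assume that $\mathcal H^{d+1}(K)=0$. For $d=0$, the set $K$ is then already in good position, so let $d\ge1$.

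Choose a closed cube $Q$ with $K\subset Q\times\mathbf R^d$. For $\gamma\in C(Q,\mathbf R^d)$, put
$$K^\gamma=\{(a,b+\gamma(a)):(a,b)\in K\}.$$
This set is equivalent to $K$, since $\gamma$ extends continuously to $\mathbf R^c$. Fix $i$ and a nondegenerate closed interval $J$ with rational endpoints. By compactness, the set $\mathcal B$ of those $\gamma$ for which $\pi_i(K^\gamma)$ contains some $J\times\{b\}$ is closed. By Baire's theorem, it suffices to show that $\mathcal B$ has empty interior.

Let $\gamma$ be Lipschitz and $\varepsilon>0$. The compact set $N=\pi_i(K^\gamma)$ has measure zero in $\mathbf R^{1+d}$. Hence the slice $N_\tau=\{b:(\tau,b)\in N\}$ has empty interior for some interior point $\tau$ of $J$. It follows that $\bigcap_{|v|<\varepsilon}(N_\tau+v)=\varnothing$, and finitely many vectors $v_j$ already give an empty intersection. Since $N$ is compact, we also have $\bigcap_j(N_{\tau_j}+v_j)=\varnothing$ for distinct points $\tau_j\in J$ close enough to $\tau$.

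Take a continuous $\sigma:\mathbf R\to\mathbf R^d$ with $|\sigma|\le\varepsilon$ and $\sigma(\tau_j)=v_j$. Then $a\mapsto\gamma(a)+\sigma(a_i)$ is not in $\mathcal B$. As Lipschitz functions are dense, the proof is complete. □

**Lemma 2.3.** *Let $K$ be nonempty and in good position. There is a smooth $\phi:\mathbf R^c\times\mathbf R^d\to\mathbf R^c$ with the following properties.*

(i) *Each $\phi(\cdot,b)$ is a bijection, and each derivative of $\phi$ of positive order is bounded.*

(ii) *For every $j$, we have $|D_a\phi(a,b)|\le C(j)\operatorname{dist}((a,b),K)^j$.*

(iii) *For $j\ge1$, $0<\varepsilon<1$, and $a,a'$ in a fixed bounded set,*
$$|D_b^j(\phi(a,b)-\phi(a',b))|\le C(j,\varepsilon)\,|\phi(a,b)-\phi(a',b)|^{1-\varepsilon}.$$

*Proof.* Choose a smooth $\beta_i\ge0$ on $\mathbf R^{1+d}$ which has zero set $\pi_i(K)$ and equals $1$ outside a compact set. Put $\alpha_i=\exp(-1/\beta_i)$, extended by zero, and
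$$\phi_i(a,b)=\int_0^{a_i}\alpha_i(\tau,b)\,d\tau .$$
Good position makes $\phi_i$ strictly increasing in $a_i$. Since $\alpha_i$ is a positive constant outside a compact set, (i) follows. Property (ii) follows from $\beta_i(a_i,b)\le C\operatorname{dist}((a,b),K)$. Finally, $|D^j\alpha_i|\le C(j,\varepsilon)\alpha_i^{1-\varepsilon}$. Integrating from $a_i'$ to $a_i$ and using Hölder's inequality gives (iii). □

We can already treat the smooth case.

**Proposition 2.1.** *If $\operatorname{dem}K\le m<n$, then some set equivalent to $K$ has a $C^\infty$ model.*

*Proof.* By Lemma 2.2 with $d=m$, we may assume that every slice $K_q=\{x:(x,q)\in K\}$ has nowhere dense coordinate projections.

Fix $(x^0,q^0)\notin K$ and a closed cube centered at $x^0$ which misses $K_{q^0}$. In the $i$th coordinate projection of this cube, choose two nondegenerate closed intervals, one on each side of $x^0_i$, which miss the $i$th projection of $K_{q^0}$. These disjointness properties persist for $q$ in a neighborhood $O$ of $q^0$.

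Let $\varphi_i$ be smooth and zero near $x_i^0$, with $\varphi_i''$ positive inside the two intervals and zero elsewhere. The function $\varphi(x)=\sum_i\varphi_i(x_i)$ is convex and vanishes near $x^0$. For some $\eta>0$, it satisfies $\varphi\ge4\eta$ and $D^2\varphi=0$ on $K_q$ for all $q\in O$. For small $\varepsilon>0$, the convex function $\max_\eta(\varphi,2\eta+\varepsilon|x|^2)$ therefore has zero Hessian on these slices and positive definite Hessian at $x^0$. Multiply it by a nonnegative smooth function of $q$ which has compact support in $O$ and is positive at $q^0$.

Countably many such products suffice to give a positive definite $x$-Hessian at every point outside $K$. Add them with rapidly decreasing positive coefficients. We obtain a smooth $w_0$ with $D_x^2w_0=0$ on $K$ and $D_x^2w_0>0$ elsewhere, each of whose derivatives is bounded when $x$ is bounded.

Choose $R$ with $K\subset\{|x|<R\}$. Let $\gamma(x)$ be smooth, zero for $|x|\le R$, and have positive definite Hessian for $|x|>R$. Let $\chi(x)$ be smooth, compactly supported, and equal to $1$ for $|x|\le2R$. For small $\varepsilon'>0$, the function $w=\gamma+\varepsilon'\chi w_0$ is a model for $K$. Its strict convexity in $x$ follows from Theorem 1.1, because no $K_q$ contains a segment. □

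## 3. Convexity along a zigzag graph.

Fix integers $e,c\ge1$, put $\nu=e+c$, and write $p=(t,z)\in\mathbf R^e\times\mathbf R^c$. Let $L\ge8$ be an integer and put
$$\delta=L^{-\nu}.$$
All constants in this section are independent of $L$.

**Proposition 3.1.** *There are constants $R$, $C$, $C(j)$ and, for every $L$, smooth functions $\omega:\mathbf R^e\to\mathbf R^c$ and $U:\mathbf R^\nu\to\mathbf R$, both $\mathbf Z^e$-periodic in $t$, such that*

(i) *$|\omega|\le R/2$ and $|D^j\omega|\le C(j)\delta^{1-j}$ for $j\ge1$;*

(ii) *$U$ is supported in $\{|z|\le R\}$, and $|U|+|\nabla U|\le C$;*

(iii) *$D^2U\ge(L^c1_T-C)I$, where $T=\{(t,z):|z-\omega(t)|\le R\delta\}$.*

The tube $T$ has volume of order $L^{-\nu c}$ per period, so $L^c$ is the largest order of expansion in all $\nu$ directions which volume permits. We reach it in $\nu$ steps, each of which gains a factor $L$ in $c$ directions.

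Let $A,A'$ be fields of positive semidefinite matrices on $\mathbf R^\nu$, depending on $L$. We write $A\preceq A'$ if there are a constant $C$ and, for every $L$, a smooth $\mathbf Z^\nu$-periodic function $u$ such that
$$A\le CA'+D^2u .$$
This relation is transitive. Such relations can be added, and both sides can be multiplied by a power of $L$.

Let $\lambda(\tau)=\operatorname{dist}(\tau,\mathbf Z)$. For a constant $W\ge1$, choose a smooth $1$-periodic function $\theta_W$ with values in $[0,1]$ which equals $1$ where $\lambda\le W/L$, vanishes where $\lambda>2W/L$, and satisfies $|\theta_W'|\le CL$ and $|\theta_W''|\le CL^2$.

**Lemma 3.1.** *Fix $\xi\in\mathbf Z^\nu$, $j\ge1$ and $W\geq 1$. Let $\chi:\mathbf R^\nu\to[0,1]$ be smooth and periodic, and let the matrix field $\Gamma$ satisfy $\nabla\chi\otimes\nabla\chi\le\Gamma$ and $\pm D^2\chi\le\Gamma$. Both $\chi$ and $\Gamma$ may depend on $L$. Then*
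$$L\chi^2\,\theta_W(L^{j-1}\langle\xi,p\rangle)\,\xi\otimes\xi\ \preceq\ \chi^2\,\xi\otimes\xi+L^{2-2j}\Gamma .$$

*Proof.* We have $L\int_0^1\theta_W\le4W$. The periodic solution of $\psi''=L\theta_W-L\int_0^1\theta_W$ with $\psi(0)=0$ therefore satisfies $|\psi|,|\psi'|\le8W$. Put $\ell=L^{1-j}$ and $u=\ell^2\chi^2\psi(\langle\xi,p\rangle/\ell)$. Then
$$D^2u=\chi^2\psi''\xi\otimes\xi+2\ell\chi\psi'(\xi\otimes\nabla\chi+\nabla\chi\otimes\xi)+2\ell^2\psi(\nabla\chi\otimes\nabla\chi+\chi D^2\chi).$$
The assertion follows from
$$\pm(v\otimes v'+v'\otimes v)\le v\otimes v+v'\otimes v', \tag{1}$$
applied to $v=\chi\xi$ and $v'=\ell\nabla\chi$. □

*Proof of Proposition 3.1.* 1. *Choice of slopes.* For a $c\times e$ matrix $A$, let $V(A)\subset\mathbf R^\nu$ be the row space of $(-A,I)$. These spaces are dense among the $c$-dimensional subspaces. Hence, for a given subspace $H$, the equality
$$\dim(H+V(A))=\min(\nu,\dim H+c) \tag{2}$$
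holds for all $A$ outside the zero set of a nonzero polynomial.

We choose integer $c\times e$ matrices $B_1,\dots,B_\nu$ successively. A *type* is a sequence $\Sigma_1,\dots,\Sigma_\nu$ of diagonal $e\times e$ matrices with diagonal entries $\pm1$. For each type, put
$$A_j=\sum_{i\le j}B_i\Sigma_i,\qquad V_j=V(A_j).$$
Starting from $H_0=\{0\}$ and $\mu_0=0$, define
$$(H_j,\mu_j)=\begin{cases}(H_{j-1}+V_j,\ \mu_{j-1})&\text{if }\dim H_{j-1}+c<\nu,\\ (H_{j-1}\cap V_j,\ \mu_{j-1}+1)&\text{otherwise.}\end{cases} \tag{3}$$
There are finitely many types, so $B_j$ can be chosen to make (2) hold for $H=H_{j-1}$ and $A=A_j$ for every type. Then $\dim H_j<\nu$ and $\nu\mu_j+\dim H_j=jc$. In particular,
$$\mu_\nu=c. \tag{4}$$

2. *The sets belonging to one type.* Fix a type. All subspaces in (3) are rational. We can therefore choose finite sets $Y_j\subset X_j$ of integer combinations of the rows of $(-A_j,I)$ such that $X_j$ spans $V_j$ and $Y_j$ spans $H_j\cap V_j$. In the first case of (3), we take $Y_j=X_j$. None of these choices involves $L$.

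Put $S_0(W)=S_0'(W)=\mathbf R^\nu$ and
$$\begin{aligned}S_j(W)&=\{p\in S_{j-1}(W):\lambda(L^{j-1}\langle\xi,p\rangle)\le W/L\text{ for all }\xi\in X_j\},\\ S_j'(W)&=\{p\in S_{j-1}(W):\lambda(L^{j-1}\langle\xi,p\rangle)\le W/L\text{ for all }\xi\in Y_j\}.\end{aligned}$$
Thus $S_j(W)\subset S_j'(W)\subset S_{j-1}(W)$.

Let $\sigma_j$ be the product of the functions $\theta_W(L^{i-1}\langle\xi,p\rangle)$ over all the conditions which define $S_j(W)$. Define $\sigma_j'$ in the same way from $S_j'(W)$. These functions equal $1$ on $S_j(W)$ and $S'_j(W)$, and are supported in $S_j(2W)$ and $S_j'(2W)$, respectively.

A factor with index $i$ has gradient $O(L^i)\xi$ and Hessian $O(L^{2i})\xi\otimes\xi$. Let $P_j$ be the orthogonal projection onto $H_j$. By (1) and $Y_j\subset H_j$, we may use in Lemma 3.1
$$\begin{aligned}\Gamma&=CL^{2j}1_{S_j(2W)}I&&\text{for }\chi=\sigma_j,\\ \Gamma&=CL^{2j}1_{S_j'(2W)}(P_j+L^{-2}I)&&\text{for }\chi=\sigma_j'.\end{aligned}$$

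3. *Induction.* We claim that, for $0\le j\le\nu$ and every constant $W\ge1$,
$$L^{\mu_j}1_{S_j(W)}I\preceq I, \tag{5}$$
$$L^{\mu_j+1}1_{S_j'(W)}P_j\preceq I. \tag{6}$$
Both are trivial for $j=0$. Assume them for smaller indices, and write $\mu=\mu_{j-1}$. For $\xi\in X_j$, Lemma 3.1 with $\chi=\sigma_{j-1}$ gives
$$L^{\mu+1}1_{S_j(W)}\,\xi\otimes\xi\preceq L^\mu1_{S_{j-1}(2W)}I\preceq I .$$
Add these relations to (6) for $j-1$. With $P$ the orthogonal projection onto $H_{j-1}+V_j$, we obtain
$$L^{\mu+1}1_{S_j(W)}P\preceq I. \tag{7}$$

In the first case of (3), we have $S_j'=S_j$, so (7) is (6). Relation (5) is inherited from $j-1$.

In the second case, $P=I$, so (7) is (5). If $H_j=\{0\}$, then (6) is trivial. Otherwise $j\ge2$. For $\xi\in Y_j\subset H_{j-1}$, Lemma 3.1 with $\chi=\sigma_{j-1}'$ gives
$$L^{\mu+2}1_{S_j'(W)}\,\xi\otimes\xi\preceq L^{\mu+1}1_{S_{j-1}'(2W)}P_{j-1}+L^{\mu-1}1_{S_{j-2}(2W)}I .$$
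The first term on the right is $\preceq I$ by (6) for $j-1$. The second is $\preceq I$ by (5) for $j-2$, since $\mu-1\le\mu_{j-2}$. As $Y_j$ spans $H_j$, summation over $\xi$ proves (6).

4. *The graph.* Applying $\lambda$ to vectors coordinatewise, put
$$\omega^0(t)=\sum_{j=1}^\nu L^{1-j}B_j\lambda(L^{j-1}t).$$
This function is bounded and Lipschitz, uniformly in $L$. Its mollification $\omega$ at radius $\delta$ satisfies (i) for a suitable $R$, and $|\omega-\omega^0|\le C\delta$.

For each $t$, there is a type such that $\lambda(L^{j-1}t)\in L^{j-1}\Sigma_jt+\mathbf Z^e$ for all $j$. The sum of the first $j$ terms of $\omega^0(t)$ then lies in $A_jt+L^{1-j}\mathbf Z^c$, and the sum of the remaining terms is $O(L^{-j})$. Consequently, every $(t,z)\in T$ satisfies
$$\operatorname{dist}\big(L^{j-1}(z-A_jt),\mathbf Z^c\big)\le C/L,\qquad j=1,\dots,\nu .$$
For a suitable constant $W$, the tube $T$ is thus covered by the sets $S_\nu(W)$ of the finitely many types. By (4) and (5), there is a smooth periodic $u$ with
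$$D^2u\ge(L^c1_T-C)I .$$

Normalize $u(0)=0$. On each line parallel to the $i$th axis, $\partial_iu$ is $1$-periodic, has a zero, and has derivative at least $-C$. Hence $u$ and $\nabla u$ are bounded uniformly in $L$. Finally, $T\subset\{|z|<3R/4\}$. We obtain $U$ by multiplying $u$ by a fixed cutoff function of $z$ which equals $1$ for $|z|\le3R/4$ and is supported in $\{|z|\le R\}$. □

## 4. Construction of a model.

**Proposition 4.1.** *Let $2\le r<\infty$, and suppose that $d=\operatorname{dem}K$ satisfies $d>m$ and $(r-1)(d-m)<n-m$. Then some set equivalent to $K$ has a $C^r$ model.*

We set up the construction, establish two estimates, and then complete the proof. Put $e=d-m$, $c=n-d$ and $\nu=n-m$. The assumptions give $e,c\ge1$ and
$$(r-1)e<\nu,\qquad r<l:=\nu+1 .$$
By Lemma 2.2, we may assume that $K$ is in good position. We write its points as $(a,t,q)\in\mathbf R^c\times\mathbf R^e\times\mathbf R^m$. Take $\phi(a,t,q)$ from Lemma 2.3, with $b=(t,q)$, and take $R,\omega,U$ from Proposition 3.1.

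The integer $L$ will be fixed at the end. Constants $C,C_1,C_2$ do not depend on $L$, whereas $C_L$ may. None of them depends on the indices $i,k,N$ below or on the point considered.

Let $K_k$ be the closed $8^{-k}$-neighborhood of $K$, $k\ge0$. Choose smooth functions $\chi_k$ with values in $[0,1]$, supported in $K_k$ and equal to $1$ near $K_{k+1}$, with $|D^j\chi_k|\le C(j)8^{kj}$. For $p=(t,z)$, define
$$\Omega_k(t)=\sum_{0\le i<k}\delta^i\omega(\delta^{-i}t),\qquad \zeta_k(p,q,a)=z-\phi(a,t,q)-\Omega_k(t),$$
$$G_k=\{(p,q,a):(a,t,q)\in K_k,\ |\zeta_k|\le R\delta^k\}.$$
Proposition 3.1(i) gives
$$|D\Omega_k|\le Ck,\qquad |D^j\Omega_k|\le C(j)\delta^{k(1-j)}\quad(j\ge2), \tag{8}$$
$$|\zeta_k|\le\tfrac34R\delta^k\quad\text{on }G_{k+1}. \tag{9}$$
The compact sets $G_k$ therefore decrease, and so do their projections $F_k$ to the space of $(p,q)$. Let $\Omega=\lim\Omega_k$, so that $|\Omega-\Omega_k|\le R\delta^k$. Then $F=\bigcap_kF_k$ is the image of $K$ under the homeomorphism
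$$(a,t,q)\longmapsto(t,\ \phi(a,t,q)+\Omega(t),\ q).$$

Consider the smooth functions
$$v_k(p,q,a)=\delta^{2k}\chi_k(a,t,q)\,U(\delta^{-k}t,\delta^{-k}\zeta_k),$$
which are supported in $G_k$. Let $J_k$ be the Jacobian matrix of $p\mapsto(t,\zeta_k)$, and put $Q_k=J_k^TJ_k$. The matrix $J_k$ is a shear whose off-diagonal block is $-D_t\phi-D\Omega_k$. Hence
$$\|J_k^{\pm1}\|\le C(k+1),\qquad Q_{k+1}\le CQ_k . \tag{10}$$

The principal term of $D_p^2v_k$ is $\chi_kJ_k^T(D^2U)J_k$. Each remaining term contains $U$ or $\nabla U$, which are bounded, together with one of the bounded factors $\delta^kD_p^2\zeta_k$, $\delta^k\nabla_p\chi_k$, $\delta^{2k}D_p^2\chi_k$. These factors involve only the $t$-component of a vector $\xi$, whose length is at most $|J_k\xi|$. So the remaining terms are bounded below by $-CQ_k$.

On $G_{k+1}$, we have $\chi_k=1$ and $\delta^{-k}(t,\zeta_k)\in T$. Proposition 3.1(iii) and (10) now give a constant $C_1\ge1$ such that
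$$D_p^2v_k\ge-C_11_{G_k}Q_k+C_1^{-1}L^c1_{G_{k+1}}Q_{k+1}. \tag{11}$$
Put
$$M=\frac{L^c}{2C_1^2},\qquad \rho=M\delta=\frac{L^{-e}}{2C_1^2}.$$
We assume that $L$ is so large that $M>9^c$ and $8^l\rho\le1/2$. Fix $\varepsilon_0>0$ such that $\varepsilon_0C_1\int1_{G_0}Q_0\,da\le\frac12I$ everywhere, and define
$$g_N(p,q)=\tfrac12|p|^2+\varepsilon_0\int_{\mathbf R^c}\sum_{k=0}^NM^kv_k(p,q,a)\,da .$$

**Lemma 4.1.** *We have $D_p^2g_N\ge\frac12I$ everywhere, and*
$$D_p^2g_N\ge C_L^{-1}(M/9^c)^kI\quad\text{on }F_k,\qquad 0\le k\le N. \tag{12}$$

*Proof.* By the choice of $M$, the positive term in (11) at one stage is twice the negative term at the next. Therefore
$$D_p^2g_N\ge\tfrac12I+\varepsilon_0C_1\sum_{k=1}^NM^k\int1_{G_k}Q_k\,da. \tag{13}$$

Let $(p,q,a_0)\in G_k$, $k\ge2$, and $|a-a_0|\le8^{-k}$. Then $(a,t,q)\in K_{k-1}$. By Lemma 2.3(ii), there is $k_0$, depending on $L$, such that
$$|\phi(a,t,q)-\phi(a_0,t,q)|\le\tfrac14R\delta^{k-1}\quad\text{if }k\ge k_0 .$$
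For such $k$, (9) shows that $(p,q,a)\in G_{k-1}$. By (10), the term with index $k-1$ in (13) is then at least $C^{-1}M^{k-1}8^{-ck}k^{-2}I$. This proves (12) for large $k$. For the finitely many other values of $k$, it follows from $D_p^2g_N\ge\frac12I$. □

Define the partial conjugates
$$w_N(x,q)=\max_p\big(\langle x,p\rangle-g_N(p,q)\big).$$
By Lemma 4.1, they are smooth. They equal $|x|^2/2$ for $(x,q)\notin F_0$, because the maximum is then attained at $p=x$. Moreover,
$$\|w_N-w_{N-1}\|_\infty\le\|g_N-g_{N-1}\|_\infty\le C(\rho\delta)^N. \tag{14}$$

**Lemma 4.2.** *There is $C_2\ge1$, independent of $L$, such that*
$$\|D^lw_N\|_\infty\le C_L(C_2\delta\rho^{1-l})^N .$$

*Proof.* Write $y=(x,q)$. Fix $y_0=(x_0,q_0)$, and let $p_0$ be the corresponding maximizer. If $(p_0,q_0)\notin F_0$, then $w_N$ is quadratic near $y_0$ and there is nothing to prove. Otherwise, let $k\le N$ be the largest index with $(p_0,q_0)\in F_k$. Then $g_N=g_k$ near $(p_0,q_0)$. Choose $a_0$ with $(p_0,q_0,a_0)\in G_k$.

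1. We pass to coordinates which move with the graph labeled by $a_0$. For $\tilde p=(t,\tilde z)$, put
$$\Psi(\tilde p,q)=(t,\tilde z+\phi(a_0,t,q)),\qquad \mathcal L(\tilde p,y)=\langle x,\Psi(\tilde p,q)\rangle-g_N(\Psi(\tilde p,q),q).$$
Then $w_N(y)=\max_{\tilde p}\mathcal L(\tilde p,y)$. Define $\tilde p_0$ by $\Psi(\tilde p_0,q_0)=p_0$. All estimates in this step are taken at $(\tilde p_0,y_0)$ and concern derivatives of total order at most $l$.

In the new coordinates,
$$\zeta_i=\tilde z-\Omega_i(t)-\Delta_a(t,q),\qquad \Delta_a=\phi(a,\cdot)-\phi(a_0,\cdot).$$
Let $i\le k$. The derivatives of $v_i$ vanish unless $(p_0,q_0,a)\in G_i$. In that case $|\Delta_a|\le2R\delta^i$, because $(p_0,q_0,a_0)\in G_i$ too. Apply Lemma 2.3(iii) with $\varepsilon$ defined by $\delta^{-\varepsilon}=2$. It bounds the derivatives of $\Delta_a$ by $C_L2^i\delta^i$. Together with (8), this gives
$$|D_{\tilde p}^jD_q^{j'}(\delta^{-i}\zeta_i)|\le C_L2^i\delta^{-ij}\qquad(j+j'\ge1).$$
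The derivatives of $U$ are bounded by $C_L$, so the chain and product rules yield
$$|D_{\tilde p}^jD_q^{j'}(M^iv_i)|\le C_L(8^l\rho\delta^{1-j})^i .$$

The remaining part of $\mathcal L$ is $\langle x,\Psi\rangle-|\Psi|^2/2$. Its derivatives are bounded, since both $(p_0,q_0)$ and $y_0$ lie in $F_0$. Integrating in $a$ and summing over $i\le k$, we obtain
$$|D_{\tilde p}^jD_y^{j'}\mathcal L|\le\begin{cases}C_L&\text{if }j\le1,\\ C_L(8^l\rho\delta^{1-j})^k&\text{if }j\ge2.\end{cases} \tag{15}$$

2. Now rescale:
$$\widehat{\mathcal L}(\hat p,\hat y)=(\rho\delta)^{-k}\big[\mathcal L(\tilde p_0+\delta^k\hat p,\ y_0+\rho^k\hat y)-\mathcal L(\tilde p_0,\ y_0+\rho^k\hat y)\big].$$
At the origin, the derivatives in $\hat y$ alone vanish, and so does $\nabla_{\hat p}\widehat{\mathcal L}$. By (15), all other derivatives of order at most $l$ are bounded there by $C_L8^{lk}$. Since $x_0=\nabla_pg_N(p_0,q_0)$, estimate (12) gives
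$$-D_{\hat p}^2\widehat{\mathcal L}(0,0)=M^{-k}(D_{\tilde p}\Psi)^T(D_p^2g_N)(D_{\tilde p}\Psi)\ge C_L^{-1}9^{-ck}I .$$

Let $\hat w(\hat y)=\max_{\hat p}\widehat{\mathcal L}(\hat p,\hat y)$. By implicit differentiation, the entries of $D^l\hat w(0)$ are universal polynomials in the derivatives of $\widehat{\mathcal L}$ of order at most $l$ and in the entries of $(D^2_{\hat p}\widehat{\mathcal L})^{-1}$, all taken at the origin. Hence $|D^l\hat w(0)|\le C_LC_2^k$, where $C_2\geq 1$ depends only on $l$ and $c$. Finally,
$$w_N(y)=\mathcal L(\tilde p_0,y)+(\rho\delta)^k\hat w(\rho^{-k}(y-y_0)).$$
Using (15) with $j=0$, we get $|D^lw_N(y_0)|\le C_L+C_L(C_2\delta\rho^{1-l})^k$. The lemma follows, because $k\le N$ and $\delta\rho^{1-l}=(L\rho)^{-\nu}\ge1$. □

*Proof of Proposition 4.1.* The differences $w_N-w_{N-1}$ are supported in $F_0$. By (14), Lemma 4.2 and Proposition 1.3,
$$\|w_N-w_{N-1}\|_{C^r}\le C_L(C_2\delta\rho^{1-r})^N .$$
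Here
$$C_2\delta\rho^{1-r}=C_2(2C_1^2)^{r-1}L^{(r-1)e-\nu}.$$
The exponent of $L$ is negative, so we can fix $L$ for which this number is less than $1$. Then $w_N$ converges in $C^r$ to a function $w$. This function equals $|x|^2/2$ outside $F_0$, so $D^2w$ is bounded.

We have $|M^kv_k|\le C(\rho\delta)^k$ and $|\nabla_p(M^kv_k)|\le C(k+1)\rho^k$. Thus $g_N$ converges uniformly to a function $g$, and $\nabla_pg_N\to\nabla_pg$ uniformly. Each function $g(\cdot,q)-|\cdot|^2/4$ is convex, and $w(\cdot,q)$ is the conjugate of $g(\cdot,q)$. By Proposition 1.2, $w(\cdot,q)$ is strictly convex and
$$(p,q)\longmapsto(\nabla_pg(p,q),q)$$
is a homeomorphism of $\mathbf R^n$. Let $E$ be the image of $F$. It is equivalent to $K$.

Near any point outside $F$, the function $g$ coincides with some $g_N$. Hence $w$ is smooth outside $E$, with $D_x^2w=(D_p^2g)^{-1}>0$. For $(p,q)\in F$, estimate (12) with $k=N$ gives
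$$D_x^2w_N(\nabla_pg_N(p,q),q)=(D_p^2g_N(p,q))^{-1}\longrightarrow0 .$$
Since $w_N\to w$ in $C^2$, we conclude that $D_x^2w=0$ on $E$. Thus $w$ is a $C^r$ model for $E$. □

*Proof of Theorem 1.2.* (ii) ⇒ (i). Apply Proposition 2.1 if $\operatorname{dem}K\le m$, and Proposition 4.1 otherwise. Lemma 2.1 then gives $f$, with the additional properties.

(i) ⇒ (ii). Let $r<\infty$. We may assume that $K=Z_m(f)$ and that $K\subset\{|x|<R\}$. By Proposition 1.2, the gradient of $f(x)+\max(|x|-R,0)^2$ is a homeomorphism of $\mathbf R^n$. It agrees with $\nabla f$ on $K$, so $K$ is equivalent to $\nabla f(K)$.

Suppose that $d=\operatorname{dem}K$ violates (ii), that is, $d\ge m+(n-m)/(r-1)$. Then $d\ge1$, and Proposition 1.1 gives $\mathcal H^d(\nabla f(K))=0$. Hence $\operatorname{dem}K\le d-1$, a contradiction. For $r=\infty$, apply this argument with $r=n-m+1$. □

## 5. Discussion of Theorem 1.2.

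**5.1. Examples.** In the following examples, sets are nonempty, compact, and considered up to equivalence. Functions are strictly convex, and $r\ge2$.

**Example 5.1.** In the plane, every nowhere dense set is the zero set of the Hessian of a $C^r$ function when $r<3$. This includes a circle, the Sierpiński carpet and the pseudo-arc. For $r\ge3$, exactly the totally disconnected sets occur.

**Example 5.2.** For $m=n-1$, smoothness plays no role. The sets $\{\det D^2f=0\}$ are exactly the nowhere dense ones, even for smooth $f$.

**Example 5.3.** In $\mathbf R^3$, the standard sphere occurs as $Z_0(f)$ exactly for $r<5/2$, and as $Z_1(f)$ exactly for $r<3$. A Cantor set on a line occurs as $Z_0(f)$ for $r=\infty$. Antoine's necklace is homeomorphic to it but has embedding dimension $1$ [2], so it occurs as $Z_0(f)$ exactly for $r<4$. Thus $\operatorname{dem}K$ cannot be replaced by the topological dimension in Theorem 1.2.

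*Remark* 5.1. Equivalence cannot be replaced by equality in Theorem 1.2. Indeed, $Z_0(f)$ contains no rectifiable arc, since the injective mapping $\nabla f$ would be constant on it.

**5.2. Convex hypersurfaces.** The same thresholds hold for the Gauss map.

**Corollary 5.1.** *Let $0\le m<n$, $2\le r<\infty$, and let $d\ge0$ be an integer. There is a strictly convex body in $\mathbf R^{n+1}$ with $C^r$ boundary whose second fundamental form has rank at most $m$ on a topological $d$-cube if and only if $(r-1)(d-m)<n-m$.*

*Proof.* Suppose that such a body exists. Near a point of the cube, its boundary is the graph of a strictly convex $C^r$ function $f$, and $\nabla f$ is injective. If the inequality failed, then $d\geq 1$, and Proposition 1.1 would give a topological $d$-cube of zero measure $\mathcal H^d$. This is impossible [5, Chapter VII].

Conversely, the inequality implies $d<n$. Apply Theorem 1.2 to a standard $d$-cube in $\mathbf R^n$, and put
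$$\Theta(x,\tau)=\max\nolimits_1\big(f(x)-\tau,\ |x|^2+\tau^2-R^2\big).$$
Take $R$ so large that the second argument is less than $-2$ on the graph of $f$ over $Z_m(f)$. Then $\{\Theta\le0\}$ is a convex body with $C^r$ boundary, and near that part of the graph its boundary coincides with the graph.

At every boundary point, either $D^2\Theta>0$, or $\Theta$ agrees with $f(x)-\tau$ to second order. So the second fundamental form has rank $m$ on the graph over $Z_m(f)$ and is definite elsewhere. A segment in the boundary would therefore lie in the graph of $f$, which is impossible. □

In particular, for $n\ge2$ and $r\geq 2$, a closed strictly convex $C^r$ hypersurface in $\mathbf R^{n+1}$ can contain an arc of flat points exactly when $r<n+1$. The normals at distinct points of this arc are distinct.

**5.3. Locally Lipschitz functions.** We return to the setting and notation of [13]. For a strictly convex $f$ on $\mathbf R^n$, the analogue of $Z_0(f)$ is the set of $z$ such that $f'^U(z;h,h)=0$ for all $h$. By [13, Theorem 4.2], this set has empty interior. If it is nonempty and compact, Theorem 1.2 shows that it is equivalent to the zero set of the Hessian of a strictly convex $C^2$ function. Nonsmooth functions thus produce no further compact types.

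*Remark* 5.2. Pastor asks in [13, Section 5.1] whether, for regular locally Lipschitz functions, $f'^l_+$ may be replaced by $f'^U_+$ in condition (i) of his Theorem 4.2. The answer is affirmative, for a reason independent of our construction.

Put $\varphi(t)=f(x+th)$. Regularity gives $\langle\partial_cf(x+th),h\rangle=[\varphi_-'(t),\varphi_+'(t)]$. The one-sided derivatives of a real function can exist and differ at only countably many points. At all other points of the line, $f'^U_+(\cdot;h,h)=f'^u_+(\cdot;h,h)$. Hence $f'^U_+\ge0$ implies convexity by [13, Theorem 3.1], and convexity implies the original condition (i). The converse follows from $f'^l_+\le f'^U_+$.
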